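# Short Proofs for the Embedding Dimension of Contrastive Learning and k-Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Avdiukhin, Chatziafratis, Fischer and Yaroslavtsev (NeurIPS 2024) bounded the dimension needed to represent distance comparison data. We give short, self-contained proofs of their main results, and each proof also improves the bound.

- For $m$ non-contradictory triplets in $\ell_2$, dimension $d<\sqrt{2m}$ suffices. The proof is a single rank-reduction step and uses no graph theory.
- For comparisons whose constraint graph has arboricity $r$, dimension $d=4r-2$ suffices in $\ell_2$. The proof perturbs a drawing in which all edges have equal length. It uses no coloring, norm padding or randomness.
- For preserving the ordered $k$ nearest neighbors of $n$ points in $\ell_p$, $1\le p<\infty$, dimension $d=O(k^2\log n)$ suffices. One greedy construction replaces the two-part construction of dimension $O(k^{10}\log^{10}n)$.

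An explicit example shows that the first two bounds are tight up to constant factors.

## 1 Introduction

Data for representation learning often says only which of two distances is smaller. Avdiukhin, Chatziafratis, Fischer and Yaroslavtsev [ACFY24] asked how many coordinates are needed to satisfy such comparisons. We revisit their two settings. Throughout, $V$ is a set of $n\ge2$ points, and an embedding is a map $F\colon V\to\mathbb R^d$.

**Contrastive Learning** The input is a set $Q$ of $m\ge1$ triplets $(x_i,y_i^+,z_i^-)$. An embedding is *consistent* with $Q$ if $\|F(x_i)-F(y_i)\|<\|F(x_i)-F(z_i)\|$ for all $i$. The main theorem of [ACFY24] is that dimension $O(\sqrt m)$ suffices in $\ell_2$. They deduce it from a finer bound in terms of graph arboricity.

**k-NNs** The input is a symmetric distance function $\delta$ on $V$ in which the distances from any one point are distinct. Let $\pi_1(x),\dots,\pi_k(x)$ be the $k$ points closest to $x$, nearest first. An embedding *preserves the ordering of the k-NN* if, for every $x$, these points keep their order by distance from $x$. It *preserves the k-NN* if they also remain closer to $x$ than all other points.

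### 1.1 Our Results and Techniques

Consider a set of strict inequalities between pairwise distances. Its *constraint graph* $G=(V,E)$ has an edge for every pair that occurs in an inequality. For k-NN data, the edges are the pairs $\{x,\pi_i(x)\}$ with $i\le k$. The *arboricity* of $G$ is the least number of forests covering $E$.

The inequalities are *non-contradictory* if they contain no cyclic chain. In that case a topological sort gives weights $w\colon E\to(0,1)$ satisfying all of them. For k-NN data, we let $w$ be a strictly increasing function of $\delta$ with values in $(0,1)$. We fix such a $w$ throughout.

**Contrastive Learning** In Section 2 we prove the main theorem of [ACFY24] in both of its forms. The two proofs are independent.

**Theorem 1** (Embedding in $\ell_2$)**.** *Any $m$ non-contradictory triplets have a consistent embedding into an $\ell_2$-space whose dimension satisfies $d(d+1)/2\le m$. In particular, $d<\sqrt{2m}$.*

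**Theorem 2** (Arboricity bound)**.** *Any non-contradictory inequalities between pairwise distances whose constraint graph has arboricity $r\ge1$ can be satisfied in the $\ell_2$-space $\mathbb R^{4r-2}$. The ordering of the k-NN can be preserved in the $\ell_2$-space $\mathbb R^{4k}$.*

**k-NN** In Section 3 we prove the following.

**Theorem 3** (Preserving k-NN)**.** *For every real $p\ge1$, there is an embedding into an $\ell_p$-space of dimension $O(k^2\log n)$ that preserves the k-NN. The implied constant is absolute.*

Table 1 compares the bounds. Appendix A proves the matching lower bounds in $\ell_2$. We do not revisit the $\ell_\infty$ results of [ACFY24], their $O(m)$ bound in $\ell_p$, or their non-Euclidean lower bounds.

*Table 1: Upper bounds on the dimension. A footnote in [ACFY24] announces $\tilde O(k^3)$ for the fourth row.*

| Setting | [ACFY24] | This paper |
|---|---|---|
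| $\ell_2$, $m$ triplets | $O(\sqrt m)$, Theorem 1 | $\sqrt{2m}$, Theorem 1 |
| $\ell_2$, arboricity $r$ | $4r$, Theorem 9 | $4r-2$, Theorem 2 |
| $\ell_2$, ordering of k-NN | $O(k)$, Theorem 6 | $4k$, Theorem 2 |
| $\ell_p$, k-NN | $O(k^{10}\log^{10}n)$, Theorem 5 | $O(k^2\log n)$, Theorem 3 |
| $\ell_p$, arboricity $r$ | $O(r^2\log^3n)$, Theorem 10 | $O(r^2\log n)$, Lemma 5 |

**Our Techniques** For Theorem 1, we keep the points fixed and change the quadratic form that measures distances. A form on $\mathbb R^d$ has $d(d+1)/2$ parameters, and each triplet costs only one. Any spare parameter lets us make the form singular and drop a dimension.

For Theorems 2 and 3, we follow [ACFY24] in placing the points one at a time. Call $G$ *$h$-degenerate* if $V$ can be ordered so that, for every $x$, the set $N^-(x)$ of neighbors preceding $x$ has size at most $h$.

**Fact 4** (Folklore)**.** *A graph of arboricity $r\ge1$ is $(2r-1)$-degenerate. A k-NN constraint graph is $2k$-degenerate.*

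*Proof.* A subgraph on $t\ge1$ vertices has fewer than $rt$ edges in the first case, and at most $kt$ in the second. So it has a vertex of degree at most $2r-1$, respectively $2k$. Put such a vertex last, delete it, and repeat. □

The proof of the arboricity bound in [ACFY24] solves a linear system at each point to prescribe inner products. It then perturbs each solution randomly, within an error tolerance, to keep later systems solvable. Finally, it colors $G$ and appends a second block of coordinates to equalize the norms.

We keep the ordering and one linear system per point, but start from unit vectors that are orthogonal along edges. All edges then have the same length, so there are no norms to repair and no coloring is needed. The coefficients of the systems do not depend on their solutions, so the systems are solved exactly. General position comes from a dimension count.

For k-NN, [ACFY24] combine neighbor-collection colorings, a bit-by-bit encoding of ranks, and repeated sampling from a combinatorial design. We let each point copy a few random coordinates from each preceding neighbor. One fractional entry per edge sets its length exactly, and one union bound separates the non-neighbors.

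### 1.2 Previous Work

The closest work is [ACFY24], which introduced the connection to arboricity. Their bound is the one used in the recent papers [ACL26] and [MMRR26, Remark 4.2], and we know of no other proof of it. Angelini et al. [ACH+25] realize $h$-degenerate graphs in $\mathbb R^h$, for $h\ge2$, when the edges are only split into short and long ones.

Our proofs combine classical ideas, and we prove every step that we use. The rank reduction behind Theorem 1 is the argument of Barvinok [Bar95] and Pataki [Pat98]; we only observe that it applies to triplets.

Perturbing an equilateral configuration is the standard way to realize a distance order on a complete graph [BL05, AM21], and [MMRR26, Proposition 2.2] applies it to $d$-trees. Greedy orthogonal representations of degenerate graphs appear in [ES80] and [FKS18, Corollary 12]. Orthogonal representations in general position are due to Lovász, Saks and Schrijver [LSS89]. Solving for a first-order motion one vertex at a time is the vertex-addition step of rigidity theory [TW85]. Theorem 2 puts these ideas together.

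In Section 3, the use of nearly disjoint sets and of copying from preceding neighbors comes from [ACFY24]. Finding private coordinates in such sets is the idea behind cover-free families [EFF85]. Making all edges shorter than all non-edges is the subject of sphericity and contact dimension [FM88].

The lower bounds $\Omega(\sqrt m)$ and $\Omega(k)$ are from [ACFY24] and [CI24], where they rest on counting sign patterns. Appendix A instead adapts the classical fact that complete bipartite graphs have large sphericity (see [Mae91, BL05]).

## 2 Contrastive Learning in $\ell_2$ Norm

In this section, $\|\cdot\|$ is the Euclidean norm.

### 2.1 The Bound in Terms of the Number of Samples

*Proof of Theorem 1.* A consistent embedding exists in some dimension. Indeed, let $W$ be the symmetric matrix with entries $w(x,y)$ on edges and $0$ elsewhere. For small $\varepsilon>0$, the matrix $I-\varepsilon W$ is positive definite. It is therefore the Gram matrix of unit vectors, whose squared distance on each edge is $2+2\varepsilon w(x,y)$.

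Take a consistent $F\colon V\to\mathbb R^d$ with $d$ minimal, and suppose that $d(d+1)/2>m$. Put $a_i=F(x_i)-F(y_i)$ and $b_i=F(x_i)-F(z_i)$. The $m$ homogeneous linear equations
$$a_i^\top Sa_i=b_i^\top Sb_i\qquad(i=1,\dots,m)$$
have a nonzero solution $S$ among the symmetric $d\times d$ matrices. Divide $S$ by an eigenvalue of largest absolute value. Then $I-S$ is positive semidefinite and singular, so $I-S=A^\top A$ for a $(d-1)\times d$ matrix $A$. For every $i$,
$$\|Aa_i\|^2-\|Ab_i\|^2=\|a_i\|^2-\|b_i\|^2<0 .$$
Thus $x\mapsto AF(x)$ is consistent in dimension $d-1$, a contradiction. □

### 2.2 The Bound in Terms of Arboricity

We give each point a position $u_x$ and a velocity $v_x$. The positions make all edges equally long, and the velocities make heavier edges grow faster.

*Proof of Theorem 2.* By Fact 4, it suffices to embed an $h$-degenerate graph into $\mathbb R^{2h}$ so that edges of smaller weight are shorter. We process the points in the degeneracy order.

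**Construction of $u_x$** Choose a unit vector $u_x\in\mathbb R^{2h}$ that is orthogonal to $u_y$ for all $y\in N^-(x)$, and is not spanned by fewer than $h$ earlier positions. This is possible because orthogonality leaves a subspace of dimension at least $h$, which finitely many subspaces of smaller dimension cannot cover. By this choice, any $h$ or fewer positions are linearly independent.

**Construction of $v_x$** The vectors $u_x-u_y$ for $y\in N^-(x)$ are linearly independent, since their projections onto $u_x^\perp$ are the independent vectors $-u_y$. As the velocities $v_y$ are already fixed, we can choose $v_x$ so that
$$\langle u_x-u_y,\;v_x-v_y\rangle=w(x,y)\qquad\text{for all }y\in N^-(x).$$

**Final Embedding** Let $F(x)=u_x+\varepsilon v_x$. Every edge $\{x,y\}$ satisfies
$$\|F(x)-F(y)\|^2=2+2\varepsilon\,w(x,y)+\varepsilon^2\|v_x-v_y\|^2 .$$
There are finitely many edges, so for small $\varepsilon>0$, edges of smaller weight are shorter. □

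## 3 Preserving k Nearest Neighbors

One lemma both orders the edges and makes them shorter than all non-edges.

**Lemma 5.** *Let $p\ge1$ be real, let $G=(V,E)$ be $h$-degenerate with $h\ge1$, and let $w\colon E\to(0,1)$. For $d=2600h^2\lceil\log_2n\rceil$, there are $F\colon V\to[0,1]^d$ and a number $T$ such that, for all distinct $x,y$,*
$$\|F(x)-F(y)\|_p^p=T+2w(x,y)\ \text{ if }\{x,y\}\in E,\qquad \|F(x)-F(y)\|_p^p\ge T+2\ \text{ otherwise.}$$

*Proof.* For $a,b\in[0,1]$, let $\varphi(a,b)=\frac12(a^p+b^p-|a-b|^p)$. This function is continuous and at most $1$. It vanishes when $ab=0$, and $\varphi(1,1)=1$. Define the *overlap* of $f,g\in[0,1]^d$ as $\Phi(f,g)=\sum_i\varphi(f[i],g[i])$, so that
$$\|f-g\|_p^p=\|f\|_p^p+\|g\|_p^p-2\Phi(f,g).\tag{1}$$

Let $s=\lceil\log_2n\rceil$ and $L=hs$, so $d=2600hL$. Write $S_x$ for the support of $F(x)$. We place the points in the degeneracy order and maintain the following for all distinct placed points $x,y$.

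(a) $\|F(x)\|_p^p=14L$, at least $13L$ coordinates of $F(x)$ equal $1$, and $|S_x|\le15L$.

(b) If $\{x,y\}\in E$, then $|S_x\cap S_y|=s$ and $\Phi(F(x),F(y))=s-w(x,y)$.

(c) If $\{x,y\}\notin E$, then $|S_x\cap S_y|\le s-1$.

In case (c) the overlap is at most $s-1$. So by (1), these properties prove the lemma with $T=28L-2s$.

**Choosing $F(x)$** For $y\in N^-(x)$, let $P_y$ be the set of coordinates where $F(y)$ equals $1$ and the vectors of all other points of $N^-(x)$ vanish. Let $P_0$ be the set of coordinates where the vectors of all points of $N^-(x)$ vanish. These sets are pairwise disjoint. Any two earlier supports share at most $s$ coordinates, so
$$|P_y|\ge13L-hs=12L,\qquad |P_0|\ge d-15hL=2585hL .$$
Start from $F(x)=0$ and make the following independent choices.

1. For each $y\in N^-(x)$, pick a uniformly random $s$-subset of $P_y$. Fill it with $s-1$ ones and one value $a_y\in(0,1)$ such that $\varphi(a_y,1)=1-w(x,y)$. Such a value exists by the intermediate value theorem. These entries contribute a fixed amount $M\in[0,L]$ to $\|F(x)\|_p^p$.
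2. Pick a uniformly random $\lceil14L-M\rceil$-subset of $P_0$. Fill it with $\lfloor14L-M\rfloor$ ones. If a coordinate remains, give it the value in $(0,1)$ that makes $\|F(x)\|_p^p=14L$.

Property (a) holds by construction. Property (b) holds because, for $y\in N^-(x)$, the set $S_x\cap S_y$ is exactly the subset picked from $P_y$.

**Non-neighbors** Fix an earlier point $z\notin N^-(x)$, and let $q_i=\mathbb P[i\in S_x]$. The set $S_z$ has at most $s$ coordinates in each $P_y\subseteq S_y$, and at most $15L$ in $P_0$. Hence
$$\mu:=\sum_{i\in S_z}q_i\le hs\cdot\frac{s}{12L}+15L\cdot\frac{14L}{2585hL}\le\frac s{12}+\frac s{12}=\frac s6 .$$
A uniformly random $t$-subset of an $N$-set contains $j$ given elements with probability at most $(t/N)^j$. Our subsets are independent, so $\mathbb P[J\subseteq S_x]\le\prod_{i\in J}q_i$ for every set $J$ of coordinates. Summing over the $s$-subsets $J$ of $S_z$ gives
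$$\mathbb P\big[|S_x\cap S_z|\ge s\big]\le\frac{\mu^s}{s!}\le\Big(\frac e6\Big)^s<2^{-s}\le\frac1n .$$
There are fewer than $n$ points $z$, so some outcome satisfies (c) for all of them. Fix that outcome and continue with the next point. □

*Proof of Theorem 3.* Apply Lemma 5 to the k-NN constraint graph, with $h=2k$ by Fact 4. In the embedding, every point $x$ is closer to all its neighbors in $G$ than to any non-neighbor. Its neighbors are ordered as under $\delta$, and they include $\pi_1(x),\dots,\pi_k(x)$. These are therefore the $k$ points closest to $x$, in the correct order. □

Taking $h=2r-1$ in Lemma 5 gives the last row of Table 1.

## 4 Conclusion

The $O(\sqrt m)$ bound follows from counting the parameters of a quadratic form. The arboricity bound follows from a first-order motion of an equilateral drawing. Two quantitative questions remain. By Theorems 1 and 6, the worst-case Euclidean dimension for $m$ triplets lies between $\lfloor\sqrt m\rfloor-1$ and $\sqrt{2m}$, and we do not know the right constant. We also do not know whether the factor $k^2$ in Theorem 3 is necessary.

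## A Lower Bounds

**Theorem 6.** *In $\ell_2$, the following hold.*

1. *For every $m\ge4$, some set of $m$ non-contradictory triplets requires $d\ge\lfloor\sqrt m\rfloor-1$.*
2. *For every $r\ge2$, some non-contradictory triplets whose constraint graph has arboricity at most $r$ require $d\ge r-1$.*
3. *For every $k\ge3$, preserving the ordering of the k-NN of some metric requires $d\ge\lfloor(k+1)/2\rfloor-1$.*

*Proof.* For $N\ge2$, take points $a_1,\dots,a_N,b_1,\dots,b_N$ and the $N(N-1)$ triplets
$$(a_j,b_i^+,a_i^-),\qquad(b_j,a_i^+,b_i^-)\qquad(1\le i<j\le N).$$
Assign distinct distances in $[1,2]$ to all pairs, with the smallest values going to the pairs $\{a_i,b_j\}$. This is a metric satisfying all the triplets, so they are non-contradictory.

Consider a consistent embedding into $\mathbb R^d$. Identify the points with their images and put $c_i=a_i-b_i$. For $i<j$,
$$2\langle c_i,c_j\rangle=\big(\|a_j-b_i\|^2-\|a_j-a_i\|^2\big)+\big(\|b_j-a_i\|^2-\|b_j-b_i\|^2\big)<0 .$$
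Suppose that $c_1,\dots,c_{N-1}$ are linearly dependent. Separating the coefficients by sign, write
$$c:=\sum_{i\in I}\lambda_ic_i=\sum_{j\in J}\lambda_jc_j,$$
where $I,J\subseteq\{1,\dots,N-1\}$ are disjoint, $I\ne\emptyset$, and all coefficients are positive. The inner product of the two sums gives $\|c\|^2\le0$, so $c=0$. But the first sum gives $\langle c,c_N\rangle<0$, a contradiction. Hence $d\ge N-1$.

For item 1, take $N=\lfloor\sqrt m\rfloor$ and add triplets on fresh points until there are $m$.

For item 2, take $N=r$. The constraint graph is covered by $N$ forests: the $j$-th consists of the edges from $a_j$ to $a_i$ and from $b_j$ to $b_i$ for $i<j$, together with the edges from $a_j$ to $b_i$ and from $b_j$ to $a_i$ for $i>j$. Each is a pair of disjoint stars.

For item 3, take $N=\lfloor(k+1)/2\rfloor$ and the metric above, with one extra point if needed so that $|V|=k+1$. The ordering of the k-NN then determines every triplet. □
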